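\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\XX}{{\mathfrak X}}
\newcommand{\p}{{\mathcal P}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\KL}{{\rm KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\title[A critical moment for Markovian stick-breaking priors]{On the critical moment for consistency of Markovian stick-breaking priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{LS}, the Markovian stick-breaking process was proposed as a prior which smooths histograms along a network of categories, and was shown to be consistent when the network is finite. We ask how heavy the tails of the data may be when the network is infinite. On $\Z^d$, with nearest-neighbor rates bounded above and below, there is a critical order $\alpha_d=(\sqrt{8d^2+1}-1)/(4d)$. A finite moment of any higher order guarantees consistency, and finite moments of all lower orders do not. On regular trees the critical order is $1/\sqrt2$. Every tridiagonal prior on the half-line is consistent at every distribution, whereas every tridiagonal prior on $\Z$ sends all posterior mass to infinity under two-sided power laws of index below $1/2$. The failure is caused by the stationary start of the chain. If the initial state is fixed, the posterior is consistent for every generator and every true distribution.
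\end{abstract}

\maketitle

\section{Introduction}

Let $\XX$ be a countably infinite set, and suppose that an unknown distribution $\eta$ on $\XX$ is to be estimated from an i.i.d. sample. The standard prior for this problem is the Dirichlet process \cite{Ferguson}. It is the law of $\sum_{j\ge1}P_j\delta_{T_j}$, where $\{P_j\}$ is a GEM sequence and the atoms $\{T_j\}$ are i.i.d. \cite{JS}. If the atoms have full support, its posterior is consistent at every $\eta$. This cannot be taken for granted: Freedman \cite{Freedman} showed that on an infinite set a posterior may converge to a wrong limit although $\eta$ is in the support of the prior.

The Markovian stick-breaking process of Dietz, Lippitt and Sethuraman \cite{DLS} takes for $\{T_j\}$ a stationary Markov chain, specified by a generator $G$. It arises from occupation laws of time-inhomogeneous chains \cite{DS}, \cite{DLS} and in models of gene expression \cite{LST}. Lippitt and Sethuraman \cite{LS} proposed it as a prior, with $G$ describing a network of related categories. Their main examples are the tridiagonal generators, which smooth a histogram over adjacent bins. They computed the posterior moments on any countable space and proved consistency on finite spaces. In view of Freedman's examples, they left the infinite case aside.

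In this article we ask which tails such a prior can tolerate, and how the answer depends on the network. Theorem \ref{main} finds the critical moment on networks of dimension $d>1$. Its order is the positive root of
$$2\alpha^2+\alpha/d=1.$$
Theorem \ref{tri} treats tridiagonal generators. Here the half-line needs no tail condition at all. On the line, power laws of index $\alpha<1/2$ drive the whole posterior mass to distance at least $n^{1/(2\alpha)-o(1)}$, even if the prior mean equals $\eta$. Corollary \ref{rooted} shows that fixing the first atom removes the difficulty on every network.

The classical sufficient condition for consistency is that $\eta$ lie in the Kullback--Leibler support of the prior \cite{Schwartz}. For these priors it fails whenever $\eta$ has infinite mean (Proposition \ref{KL}), so the transition takes place entirely outside its range. We work instead with a description of the posterior as a random route through the data, in which each step is penalized according to the number of observations still to be collected (Proposition \ref{rep}).

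Section \ref{defs} contains the definitions and Section \ref{results} the results. Section \ref{use} gives examples, explains the exponent, and compares with earlier work. The two theorems are proved in Section \ref{proofs}.

\section{Definition of the prior, its network, and schedules}
\label{defs}

We write $\|\cdot\|$ for the $\ell^1$ norm. A count vector is a finitely supported $k:\XX\to\{0,1,2,\ldots\}$, and we put $k(A)=\sum_{x\in A}k_x$ and $|k|=k(\XX)$. Constants $C$ may change from line to line and do not depend on the sample size.

A generator is a matrix $G$ over $\XX$ with nonnegative off-diagonal entries, zero row sums and bounded diagonal. All generators are assumed irreducible and positive recurrent, with stationary distribution $\mu$. We fix $\theta\ge\max(1,2\sup_x|G_{xx}|)$ and set $Q=I+G/\theta$.

\begin{defi}[MSB$(G)$, \cite{DLS}, \cite{LS}]
Let $X_1,X_2,\ldots$ be i.i.d. Beta$(1,\theta)$, and put $P_j=X_j\prod_{i<j}(1-X_i)$. Independently, let $(T_j)_{j\ge1}$ be a stationary chain with kernel $Q$. The MSB$(G)$ prior is the law of $\nu=\sum_{j\geq 1}P_j\delta_{T_j}$.
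\end{defi}

The law of $(\nu,T_1)$ depends only on $G$ \cite[Theorem 4]{LS}, so our choice of $\theta$ is no restriction. As in \cite[Proposition 6]{LS}, we realize a sample from $\nu$ as $Y_i=T_{J_i}$, where the $J_i$ are conditionally i.i.d. with law $(P_j)$. Let $\p$ and $\E$ denote probability and expectation in this model, and let $\p_x=\p(\,\cdot\mid T_1=x)$. Let $K_n$ be the count vector of $Y_1,\ldots,Y_n$.

For data with counts $k$, where $|k|=n$, the posterior is $\Pi_n=\p(\,\cdot\mid K_n=k)$. We write $\hat\nu_n$ for the posterior mean of $\nu$. The posterior is \emph{consistent at} $\eta$ if, for almost every i.i.d. data sequence with law $\eta$, we have $\Pi_n(\|\nu-\eta\|>\epsilon)\to0$ for all $\epsilon>0$. Since $\|k/n-\eta\|\to0$ a.s., we may replace $\|\nu-\eta\|$ here by $\|\nu-k/n\|$.

\begin{defi}[Network]
Suppose that $G_{xy}>0$ if and only if $G_{yx}>0$. The network of $G$ is the graph on $\XX$ with these pairs as edges. We call $G$ \emph{regular} if, in addition, its positive entries are bounded away from zero.
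\end{defi}

The network of a regular generator has bounded degree. Reversibility is not assumed. We fix a site $o$, write $|x|$ for the graph distance from $o$ to $x$, and write $B(x,r)$ for closed balls, with $B(r)=B(o,r)$.

\begin{defi}[Dimension]
A network has dimension $d\in[1,\infty)$ if $\log|B(x,r)|/\log r\to d$ as $r\to\infty$, uniformly in $x$. It has dimension $\infty$ if it is vertex-transitive and $|B(r)|$ is not bounded by a polynomial.
\end{defi}

Thus $\Z^d$ and $\N^d$ have dimension $d$, and regular trees of degree at least $3$ have dimension $\infty$. The last definition records how the chain collects the observations.

\begin{defi}[Schedule]
A \emph{word} $w$ consists of a starting site $x_0$ and a finite string of letters. A letter is either a \emph{step} from the current site $x$ to a site $y$ with $Q_{xy}>0$ (possibly $y=x$), or a \emph{mark} placed at the current site. The word has counts $k$ if it places $k_x$ marks at each $x$. It is a \emph{schedule} if the string is empty or ends with a mark.

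The \emph{load} of a step is the number of marks which come after it. A step from $x$ to $y$ with load $r$ has weight
$$Q_{xy}\,\frac{\theta}{\theta+r}.$$
Let $W(w)$ be the product of the weights of the steps of $w$, and let $\overline W(w)=\mu(x_0)W(w)$. Let $Z_x(k)$ be the sum of $W$ over schedules with start $x$ and counts $k$, and let $Z(k)=\sum_x\mu(x)Z_x(k)$.
\end{defi}

The schedule of the sample starts at $T_1$ and follows the chain up to index $\max_iJ_i$, placing $a_j=\#\{i\le n:J_i=j\}$ marks at index $j$. Its counts are $K_n$.

\section{Results on consistency and escape of mass}
\label{results}

Let $\alpha_d$ be the positive root of $2\alpha^2+\alpha/d=1$, with $1/\infty=0$. Then
$$\alpha_1=\tfrac12,\qquad \alpha_2=\tfrac{\sqrt{33}-1}{8}\approx0.593,\qquad \alpha_3=\tfrac{\sqrt{73}-1}{12}\approx0.629,\qquad \alpha_\infty=\tfrac1{\sqrt2}.$$
The moment of $\eta$ of order $\alpha$ is $\sum_x|x|^\alpha\eta(x)$.

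\begin{theorem}
\label{main}
Let $G$ be a regular generator whose network has dimension $d\in[1,\infty]$.
\begin{enumerate}
\item[(a)] If $\eta$ has a finite moment of some order $\alpha>\alpha_d$, the posterior is consistent at $\eta$. If $\alpha>1/\sqrt2$, this holds for every regular generator, with no assumption on dimension.
\item[(b)] If $d>1$, there are a distribution $\eta$ with finite moments of all orders $\alpha<\alpha_d$ and integers $n_j\uparrow\infty$ such that $\hat\nu_{n_j}(B(n_j))\to0$ almost surely. In particular, the posterior is inconsistent at $\eta$.
\end{enumerate}
\end{theorem}

In dimension one, the answer is no longer determined by the dimension.

\begin{theorem}
\label{tri}
Let $G$ be tridiagonal, that is, $G_{xy}=0$ for $|x-y|>1$. It need not be regular.
\begin{enumerate}
\item[(a)] If $\XX=\N$, the posterior is consistent at every $\eta$.
\item[(b)] Let $\XX=\Z$ and $0<\alpha<1/2$. Suppose that $\eta((\ell,\infty))$ and $\eta((-\infty,-\ell))$ are both $\ell^{-\alpha+o(1)}$ as $\ell\to\infty$. Then, almost surely,
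$$\hat\nu_n\big([-n^\beta,n^\beta]\big)\to0\qquad\text{for every }\beta<\frac1{2\alpha}.$$
If $G$ is regular, the same mass tends almost surely to $1$ for every $\beta>1/(2\alpha)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{proofs}. Together they give the following.

\begin{corr}
Let $G$ be regular with network $\Z^d$, $d\ge1$. The infimum of the orders $\alpha$ for which a finite moment guarantees consistency is $\alpha_d$. On a regular tree of degree at least $3$ it is $1/\sqrt2$.
\end{corr}

All these orders are smaller than $1$, and so the Kullback--Leibler condition does not reach them.

\begin{prop}
\label{KL}
If $G$ is regular and $\sum_x|x|\eta(x)=\infty$, then $\KL(\eta,\nu)=\infty$ for almost every $\nu$ under the prior.
\end{prop}

\begin{proof}
Choose $c>0$ with $e^c<1+1/\theta$. Then $\sum_je^{cj}\E P_j<\infty$. Since $|T_j|\le|T_1|+j$, the sum $\sum_xe^{c|x|}\nu(x)$ is a.s. finite. Now apply the entropy inequality $c\sum_x|x|\eta(x)\le\KL(\eta,\nu)+\log\sum_xe^{c|x|}\nu(x)$.
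\end{proof}

We next identify the posterior law of the schedule. Put $c_n=\prod_{r=1}^nr/(r+\theta)$, and note that $1\le1/c_n\le\min\{(en)^\theta,(1+\theta)^n\}$ for $n\geq1$.

\begin{prop}
\label{rep}
A schedule $w$ with $n$ marks has prior probability $c_n\overline W(w)$. Hence
$$\p_x(K_n=k)=c_nZ_x(k)\qquad\text{and}\qquad\Pi_n(w)=\overline W(w)/Z(k)$$
for schedules $w$ with counts $k$. Moreover, for all data and all integers $t\ge0$,
\begin{equation}
\label{local}
\E\Big[\sum_{j>t}P_j\,\Big|\,K_n=k\Big]\le e^{-t/(n+\theta+1)}.
\end{equation}
\end{prop}

\begin{proof}
Let $w$ have $S$ steps, and put $r_j=\sum_{i\ge j}a_i$. Then $r_1=n$, and $r_j$ is the load of the step into index $j$. The numbers $(a_j)$ are independent of the chain, and their probability is
$$\frac{n!}{\prod_ja_j!}\prod_{j=1}^{S+1}\E\big[X_j^{a_j}(1-X_j)^{r_{j+1}}\big]
=n!\prod_{j=1}^{S+1}\frac{\theta\,\Gamma(\theta+r_{j+1})}{(\theta+r_j)\Gamma(\theta+r_j)}
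=c_n\prod_{j=2}^{S+1}\frac\theta{\theta+r_j}.$$
Multiplying by the probability of the path gives the first claim. Given the chain and $J_1,\ldots,J_n$, the $X_j$ are independent Beta$(1+a_j,\theta+r_{j+1})$ variables. Each has mean at least $1/(n+\theta+1)$, and $\sum_{j>t}P_j=\prod_{j\le t}(1-X_j)$. This gives \eqref{local}.
\end{proof}

By \eqref{local}, if $t_n/n\to\infty$, then $\nu(B(T_1,t_n))\to1$ in posterior probability, whatever the data. So the mass escapes whenever the posterior places $T_1$ much further than $n$ from $o$. The next estimate works in the other direction. It separates a finite set of sites from a tail whose likelihood cancels, an idea which goes back to Freedman's tail-free priors \cite{Freedman}. Here a return of the chain to $o$ takes the place of tail-freeness.

\begin{prop}
\label{regen}
Let $G$ be any generator, $o\in\XX$ and $0<\epsilon<1$. There is $\delta>0$, depending only on $\epsilon$, such that the following holds for each finite $F\subset\XX$ and all large $n$. Let $k=f+g$ be count vectors with $|k|=n$, $f$ supported in $F$, and $|g|\le\delta n$. Then, for all $x$,
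$$\p_x\big(K_n=k,\ \|\nu-k/n\|>\epsilon\big)\le e^{-\epsilon^2n/40}\,\p_o(K_n=k)\,\frac{Z_x(g)}{Z_o(g)}.$$
Consequently, for every $U\subseteq\XX$,
\begin{equation}
\label{reduce}
\Pi_n\big(\|\nu-k/n\|>\epsilon,\ T_1\in U\big)\le\frac{e^{-\epsilon^2n/40}}{\mu(o)}\sum_{x\in U}\mu(x)\frac{Z_x(g)}{Z_o(g)}.
\end{equation}
\end{prop}

\begin{proof}
Take $\delta\le\epsilon/4$, so that $|f|\ge n/2$ and $\|f/|f|-k/n\|\le\epsilon/2$. Given $\nu$, a sample of size $|f|$ has counts $f$ with probability at most $\exp\{-|f|\,\KL(f/|f|,\nu)\}$. If $\|\nu-k/n\|>\epsilon$, Pinsker's inequality bounds this by $e^{-\epsilon^2n/16}$. When $K_n=k$, some $|g|$ of the observations have counts $g$ and the others have counts $f$. So the left side of the first inequality is at most
$$\binom n{|g|}e^{-\epsilon^2n/16}\,\p_x(K_{|g|}=g)\le e^{-\epsilon^2n/20}Z_x(g),$$
provided $\delta$ is small enough.

Now fix a closed path from $o$ which has positive probability and visits all of $F$. Follow it, placing the marks of $f$ at first visits, and continue with any schedule from $o$ with counts $g$. (If $g=0$, stop at the last mark.) This shows that $Z_o(k)\ge n^{-C}Z_o(g)$. Hence $\p_o(K_n=k)\ge n^{-C}Z_o(g)$, and the first inequality follows. For \eqref{reduce}, sum over $x$ and use $\p(K_n=k)\ge\mu(o)\p_o(K_n=k)$.
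\end{proof}

\begin{corr}
\label{rooted}
For every generator $G$ and every $o\in\XX$, the MSB$(G)$ prior conditioned on $T_1=o$ has a posterior which is consistent at every $\eta$. Indeed, for $0<\epsilon<1$, almost surely for all large $n$,
$$\Pi_n\big(\|\nu-k/n\|>\epsilon\mid T_1=o\big)\le e^{-\epsilon^2n/40}.$$
\end{corr}

\begin{proof}
Choose a finite $F$ with $\eta(F^c)<\delta$. Apply Proposition \ref{regen} with $x=o$ and with $g$ the restriction of $k$ to $F^c$.
\end{proof}

\section{On use of the prior on an infinite network}
\label{use}

\noindent\textbf{Histogram smoothing with a correct prior mean.}
On $\Z$, let $\mu(x)$ be proportional to $(1+|x|)^{-1-\alpha}$, and take the Metropolis rates $G_{xy}=\min\{1,\mu(y)/\mu(x)\}$ for $|x-y|=1$. This generator is regular, and the prior mean is $\mu$. Suppose the prior guess is exactly right, so that $\eta=\mu$. If $\alpha>1/2$, the posterior is consistent. If $\alpha=1/3$, the Bayes estimate puts nearly all its mass at distance $n^{3/2+o(1)}$ from the origin, where only $n^{1/2+o(1)}$ observations lie. The same construction on $\N$ is consistent for every $\alpha>0$.

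Metropolis rates also give a regular generator on any connected graph of bounded degree. One takes $\mu(x)$ proportional to $\lambda^{-|x|}$, with $\lambda$ larger than the maximal degree.

\medskip\noindent\textbf{Origin of the exponent.}
The following heuristic is only a guide to Section \ref{proofs}. By Proposition \ref{rep}, a step with load $r$ costs about $\log r$, and the posterior favors cheap schedules. This is a logarithmic version of the minimum latency problem \cite{Blum}.

Consider a cluster of observations at a distance $D$ slightly larger than $n$. Under a moment of order $\alpha$, it can hold about $m=n^{1-\alpha}$ of them. Starting at the cluster and walking to the origin costs $D\log n$, and ruins the estimate. Starting at the origin and making a round trip later, at load $r$, costs $2D\log r$. So the round trip is cheaper only if it can wait until $r<\sqrt n$.

Waiting also has a cost. The $\sqrt n$ most remote observations can be spread over a ball of radius $n^{1/(2\alpha)}$, with spacing $\sigma=n^{1/(2\alpha)-1/(2d)}$. Collecting them takes $\sigma\sqrt n$ steps, and the uncollected cluster adds $m/\sqrt n$ to the cost of each. The balance $m\sigma=n$ is the equation $2\alpha^2+\alpha/d=1$.

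\medskip\noindent\textbf{Earlier work.}
Freedman \cite{Freedman} constructed inconsistent priors on the integers, and Freedman and Diaconis \cite{FD} showed that mixtures of tail-free priors, and of Dirichlet priors, can be inconsistent there. Inconsistency for continuous data is known for Gibbs-type priors \cite{DLP} and for Dirichlet processes with a random concentration parameter \cite{Linero}. In these last two settings the posterior is pulled toward the prior guess, so a correct guess does no harm. In the example above it moves away from both the guess and the data. The Markov stick-breaking processes of \cite{GLMP} are different objects, with the dependence placed in the weights. For the MSB$(G)$ prior, the only consistency result we know is the one for finite spaces \cite[Proposition 9]{LS}.

\medskip\noindent\textit{Discussion.}
Corollary \ref{rooted} suggests fixing the first atom when the network is infinite. This changes the prior mean from $\mu$ to row $o$ of $(I-G)^{-1}$. The corresponding posterior moments are already given in \cite[Corollary 8]{LS}.

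We do not decide whether a moment of order exactly $\alpha_d$ suffices. Also, the distribution in Theorem \ref{main}(b) is lacunary, and escape is shown along a subsequence. For power laws we prove escape only on $\Z$.

\section{Proofs of Theorems \ref{main} and \ref{tri}}
\label{proofs}

Five elementary facts will be used repeatedly. Throughout, $n$ is large.

\smallskip
\textit{Fact 1.} If $\eta$ has a finite moment of order $\alpha$, then by the strong law and Markov's inequality, almost surely for all large $n$,
\begin{equation}
\label{tail}
k\big(B(\ell)^c\big)\le Cn\ell^{-\alpha}\qquad\text{for all }\ell>0.
\end{equation}
In particular, the data eventually lie in $B(n^p)$ if $p>1/\alpha$.

\smallskip
\textit{Fact 2.} If $h\le g$ are count vectors, then $Z_x(g)\le C^{|g|}Z_x(h)$. Indeed, a sample with counts $g$ has a subsample with counts $h$, so $c_{|g|}Z_x(g)\le2^{|g|}c_{|h|}Z_x(h)$.

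\smallskip
\textit{Fact 3.} If $G$ is regular, all positive entries of $Q$ are at least some $\kappa>0$. A step with load $r$ then has weight between $\kappa/(1+r)$ and $\theta/(1+r)$. Also $\mu(x)\ge\mu(o)\kappa^{|x|}$, and at most $1/\kappa$ different steps leave any site.

\smallskip
\textit{Fact 4.} Let $G$ be regular, and let the data lie in $B(n^p)$ for a fixed $p\ge1$. Call a schedule \emph{short} if it has at most $n^{p+2}$ steps. Then $\Pi_n(\text{short})\to1$, uniformly over such data. Indeed, visiting the observations one by one along geodesics gives $Z(k)\ge\exp(-Cn^{p+1}\log n)$. On the other hand, the prior probability of not being short is at most $n(\theta/(1+\theta))^{n^{p+2}}$.

\smallskip
\textit{Fact 5.} This is the usual bookkeeping of a Peierls argument. Let $\mathcal B$ be a set of schedules with counts $k$. Suppose that each $w\in\mathcal B$ is assigned a word $w'$, with counts $k$ and at most $n^{p+3}$ steps, together with a \emph{record} $\xi$. Suppose that $(w',\xi)$ determines $w$, and that $\overline W(w)\le\phi(\xi)\overline W(w')$. Then
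$$\Pi_n(\mathcal B)\le(n^{p+3}+1)\sum_\xi\phi(\xi).$$
Indeed, a word is a schedule followed by steps of load $0$. The weights of such continuations of any given length sum to $1$. So the possible words $w'$ have total $\overline W$ at most $(n^{p+3}+1)Z(k)$.

We will often obtain $w'$ from a short $w$ by erasing some marks and adding a prefix. The length of the prefix and the positions of the erased marks then serve as a record, which takes at most $e^{Cn\log n}$ values.

\smallskip
The first application shows that the posterior brings the load below $\sqrt n$ almost as quickly as the geometry allows.

\begin{prop}
\label{fast}
Let $G$ be regular, and fix $p\ge1$ and $0<\gamma<1/4$. Let $\rho$ and $L$ depend on $n$, with $\max(n,\rho)\le L\le n^{p+2}$. Suppose that the data lie in $B(n^p)$, that at most $n^{1/2-2\gamma}$ observations lie outside $B(\rho)$, and that a closed walk from $o$ of at most $L$ steps visits all the others. Then, with posterior probability tending to $1$, at most $L\log n$ steps have load greater than $n^{1/2-\gamma}$.
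\end{prop}

\begin{proof}
Put $m=n^{1/2-2\gamma}$ and $M=n^{1/2-\gamma}$. Let $w$ be a short schedule with $S>L\log n$ steps of load greater than $M$. Let $s$ be the number of steps it takes to first reach $B(\rho)$. These $s$ steps have load at least $n-m$, so $s\le S$. Also $|x_0|\le s+\rho$.

Define $w'$ as follows. Start at $o$ and follow the closed walk, placing all marks that belong in $B(\rho)$. Go to $x_0$ along a geodesic. Then copy $w$, with its marks in $B(\rho)$ erased.

After the closed walk all loads are at most $m$, and no copied step has a larger load than it had in $w$. Therefore
$$\frac{\overline W(w)}{\overline W(w')}\le(Cn)^L(Cm)^{s+\rho}\Big(\frac{Cm}n\Big)^s\Big(\frac{Cm}M\Big)^{S-s}\le(Cn)^{2L}(Cn^{-\gamma})^S,$$
where we used $m^2/n=n^{-4\gamma}$. By Fact 5, the posterior probability of these schedules is at most $\exp\{CL\log n-\frac\gamma2L\log^2n\}$. This tends to $0$, and Fact 4 completes the proof.
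\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}(a).}
We may assume $\alpha_d<\alpha<1$. For the statement with no assumption on dimension, read $1/d=0$ below. Fix a data sequence satisfying \eqref{tail} and $\|k/n-\eta\|\to0$. Since $\alpha>1/2$, we can take $p=2$.

\smallskip
\textit{Step 1: Choice of scales.} For a small $\gamma>0$, put
$$\rho=n^{(1/2+3\gamma)/\alpha},\qquad R=n^{1-\gamma},\qquad M=n^{1/2-\gamma},\qquad L=n^{\alpha+1/2-4\gamma}.$$
If $\gamma$ is small, then $\rho\le R$ and $L\ge n$. By \eqref{tail}, at most $n^{1/2-2\gamma}$ observations lie outside $B(\rho)$. At most $Cn2^{-j\alpha}$ lie in the shell $2^{j-1}<|x|\le2^j$. Apply Lemma \ref{geom}(i), stated at the end of this section, to each shell with $1\le2^j\le2\rho$. We obtain a closed walk from $o$ through all observations in $B(\rho)$, of length at most
$$n^{o(1)}\sum_{1\le 2^j\le2\rho}2^j(n2^{-j\alpha})^{1-1/d}\le n^{o(1)}\rho\,(n\rho^{-\alpha})^{1-1/d}.$$
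As $\gamma\downarrow0$, the exponent of $n$ on the right tends to $\frac1{2\alpha}+\frac12-\frac1{2d}$. This is less than $\alpha+\frac12$ precisely because $\alpha>\alpha_d$. So for small $\gamma$ the length is at most $L$. By Proposition \ref{fast} and Fact 4, we may restrict attention to short schedules with at most $L\log n$ steps of load greater than $M$.

Let $m=k(B(R)^c)$. Then $m\le n^{1/2-2\gamma}$, and \eqref{tail} also gives $m\le Cn^{1-\alpha+\gamma}$. Hence
\begin{equation}
\label{delay}
\frac mM\,L\log n\le Cn^{1-2\gamma}\log n\le R.
\end{equation}

\smallskip
\textit{Step 2: The schedule does not start far away.} Suppose that such a schedule $w$ has $|x_0|>n^{1-\gamma/2}$. Write $w=uv$, where $u$ ends on first arrival in $B(R)$. The piece $u$ has at most $m$ marks. It has $s\ge|x_0|-R$ steps, each of load at least $n/2$.

At least $M-1$ marks of $w$ are followed by between $M$ and $2M$ further marks. Since $M-1>m$, one of them is placed at a site $z\in B(R)$, and so belongs to $v$. Choose the first such mark. Let $w'$ be $v$, started at the endpoint of $u$, with the following loop inserted just after that mark: a geodesic from $z$ to $x_0$, then $u$ with its marks, then a geodesic back to $z$.

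The loop has at most $2s+4R$ steps, each of load at most $3M$. The steps of $v$ before the loop had load greater than $M$ in $w$. So there are at most $L\log n$ of them, and each of their loads grows by at most $m$. The steps after the loop are unchanged. By Fact 3 and \eqref{delay},
$$\frac{\overline W(w)}{\overline W(w')}\le C^R\Big(\frac Cn\Big)^s(CM)^{2s+4R}\Big(1+\frac mM\Big)^{L\log n}\le(Cn^{-2\gamma})^s(Cn)^{5R}.$$
As a record, take the positions in $w'$ of the two ends of the loop and of the two ends of $u$. There are at most $n^C$ records. Since $s\ge n^{1-\gamma/2}-R$ and $R=o(n^{1-\gamma/2})$, Fact 5 gives
$$\Pi_n\big(|T_1|>n^{1-\gamma/2}\big)\to0.$$

\smallskip
\textit{Step 3: Conclusion.} Given $\epsilon$, choose a finite $F$ with $\eta(F^c)<\delta$, where $\delta$ is as in Proposition \ref{regen}. Let $g$ be the restriction of $k$ to $F^c$. Prefixing a geodesic from $o$ to $x$ shows that $Z_x(g)\le(Cn)^{|x|}Z_o(g)$. So for $U=B(n^{1-\gamma/2})$, the right side of \eqref{reduce} is at most $e^{-\epsilon^2n/40+o(n)}$. With Step 2, this proves consistency. \qed

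\medskip
The distribution in part (b) is a sum of blocks, each designed for one sample size.

\begin{prop}
\label{block}
In the setting of Theorem \ref{main}(b), let $1/2<\alpha<\alpha_d$, let $F$ be finite, and let $\epsilon>0$. There are arbitrarily large $n$ and finitely supported measures $\zeta$, with $\sum_x(1+|x|)^\alpha\zeta(x)\le\epsilon$, for which the following holds. Let $\eta=\zeta+\zeta'+\zeta''$ be a probability, where the measure $\zeta'$ is supported in $F$ and the measure $\zeta''$ has mass at most $\epsilon/n$. Then a sample of size $n$ from $\eta$ satisfies $\hat\nu_n(B(n))\le\epsilon$ with probability at least $1-2\epsilon$.
\end{prop}

\begin{proof}
Since $\alpha<\alpha_d$, we have $\frac1{2\alpha}-\alpha>\frac1{2d}$. So we can fix a small $\gamma>0$ such that $1-\alpha-2\gamma>0$ and
$$a-(\alpha+4\gamma)>\frac{1/2+\gamma}d,\qquad\text{where } a=\frac{1/2-2\gamma}\alpha<1.$$
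Put
$$M=\lceil n^{1/2+\gamma}\rceil,\quad\sigma=n^{\alpha+4\gamma},\quad m=n^{1-\alpha-2\gamma},\quad D=\lceil n^{1+\gamma}\rceil,\quad D'=n^{1+\gamma/2}.$$
By Lemma \ref{geom}(ii), for infinitely many $n$ there is a set $A\subset B(n^a)\setminus F$ of $M$ sites at mutual distance at least $\sigma$. We let $n\to\infty$ through these values. Choose $z$ with $|z|=D$, and set
$$\zeta=\frac mn\,\delta_z+\frac1n\sum_{y\in A}\delta_y.$$
Then $\sum_x(1+|x|)^\alpha\zeta(x)\le Cn^{-\gamma}$.

With probability at least $1-\epsilon$, no observation comes from the component $\zeta''$. For the observations from $\zeta$ we use Chebyshev's inequality, noting that the events that distinct sites are observed are negatively correlated. We find that, with probability at least $1-\epsilon-o(1)$,
\begin{equation}
\label{good}
\begin{gathered}
k\text{ is supported in }F\cup A\cup\{z\},\qquad k_z\ge m/2,\\
k(A)\le2M,\qquad\#\{y\in A:k_y>0\}\ge M/2.
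\end{gathered}
\end{equation}
By \eqref{local}, it suffices to show that $\Pi_n(|T_1|\le D')\to0$ uniformly under \eqref{good}. By Fact 4 with $p=2$, we need only consider short schedules $w$ with $|x_0|\le D'$.

Define $w^*$ as follows. Start at $z$ and place all $k_z$ marks. Go to $o$ along a geodesic. Follow a fixed closed walk through $F$, placing all marks that belong in $F$. Go to $x_0$ along a geodesic. Then copy $w$, keeping only its marks in $A$.

The prefix has at most $D+2D'$ steps. Its weight, multiplied by $\mu(z)$, is at least $(Cn)^{-D-2D'}$. Each copied step has load at most $2M$, and no larger than it had in $w$. There are two cases.

\smallskip
\textit{Case 1: $w$ visits at least $M/4$ sites of $A$ before its first mark at $z$.} Then at least $M\sigma/5$ steps precede that mark. If one of these has load $r\le2M$ in $w^*$, it had load at least $r+m/2$ in $w$. Since $\theta,m\le M$, the ratio of its old weight to its new weight is at most
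$$\frac{\theta+r}{\theta+r+m/2}\le1-\frac m{7M}.$$
Thus $\overline W(w)/\overline W(w^*)\le(Cn)^{3D}e^{-m\sigma/35}$. Here $m\sigma=n^{1+2\gamma}$ is much larger than $D\log n$. By Fact 5, with $w'=w^*$ and $e^{Cn\log n}$ records, the posterior probability of this case tends to $0$.

\smallskip
\textit{Case 2: $w$ visits fewer than $M/4$ sites of $A$ before that mark.} Then at least $M/4$ marks in $A$ come later, so $w$ returns to $B(D')$. Let $u$ be the excursion out of $B(D')$ which contains the first mark at $z$, including its exit and entrance steps. It has $s\ge2(D-D')$ steps, each of load at least $M/4$. All its marks are at $z$.

Obtain $w'$ from $w^*$ by replacing the copy of $u$ with a geodesic between its endpoints, of length at most $2D'$. Then
$$\frac{\overline W(w)}{\overline W(w')}\le(Cn)^{D+4D'}(C/M)^s.$$
Add to the previous record the position and length of this geodesic, the number $s$, and the successive choices of step in $u$. By Fact 3, these choices can be coded in at most $\kappa^{-s}$ ways. By Fact 5, the posterior probability of this case is at most
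$$e^{Cn\log n}(Cn)^{D+4D'}\sum_{s\ge2(D-D')}(C/M)^s=n^{-2\gamma D+o(D)},$$
which tends to $0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}(b).}
Since $d>1$, we have $\alpha_d>1/2$. Choose $\alpha^{(j)}\in(1/2,\alpha_d)$ increasing to $\alpha_d$, and start with $F_1=\{o\}$, $\epsilon_1=1/2$ and $n_0=1$. Given $F_j$ and $\epsilon_j$, take $n_j>n_{j-1}$ and $\zeta_j$ from Proposition \ref{block} with exponent $\alpha^{(j)}$. Then put
$$F_{j+1}=F_j\cup\operatorname{supp}\zeta_j,\qquad\epsilon_{j+1}=\epsilon_j/(2n_j).$$
The measure $\sum_j\zeta_j$ has mass at most $1$. Let $\eta$ be this measure with the remaining mass placed at $o$. Its moments of order below $\alpha_d$ are finite. Since $\sum_{i>j}\zeta_i$ has mass at most $\epsilon_j/n_j$, we have $\hat\nu_{n_j}(B(n_j))\le\epsilon_j$ with probability at least $1-2\epsilon_j$. The Borel--Cantelli lemma finishes the proof. \qed

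\medskip
In Theorem \ref{tri} the rates may be arbitrarily small, so we cannot add arbitrary steps to a schedule at a controlled cost. We instead reuse edges which the schedule already crosses. Note that when a schedule is cut in two, the second piece is a schedule for the remaining counts. The loads in the first piece depend only on that piece and on the total number of marks.

\medskip
\noindent\textbf{Proof of Theorem \ref{tri}(a).}
Let $o$ be the smallest point in the support of $\eta$. We claim that there is $C_0>1$ such that
\begin{equation}
\label{half}
Z(g)\le C_0^{|g|}Z_o(g)\qquad\text{if $g$ is supported in $[o,\infty)$ and } g_o\ge|g|/2.
\end{equation}
Assume this for the moment. Given $\epsilon$, take a finite $F\ni o$ with $\eta(F^c)$ small. Let $g$ agree with $k$ on $F^c$, equal $k(F^c)$ at $o$, and vanish elsewhere. If $\eta(F^c)$ is small enough, then almost surely for large $n$ we have $g\le k$, $|g|\le\delta n$ and $C_0^{|g|}\le e^{\epsilon^2n/80}$. Consistency then follows from \eqref{reduce} with $U=\XX$.

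To prove \eqref{half}, let $m=|g|$. The case $m=0$ is trivial. For a site $b$ and $0\le j<m$, consider all initial pieces which end at $b$ and contain $j$ marks. Their total weight, including the factor $\mu(x_0)$, is at most
\begin{equation}
\label{initial}
\mu(b)\prod_{r=m-j}^m\ \sum_{s\ge0}\Big(\frac\theta{\theta+r}\Big)^s\le\frac{\mu(b)}{c_m}.
\end{equation}
To see this, fix the number of steps made at each load and sum over paths using stationarity. In particular, the schedules with no mark before their first visit to $o$ contribute at most $Z_o(g)/c_m$ to $Z(g)$.

For any other schedule, let $b>o$ be the largest site marked before the first visit to $o$. Cut the schedule into three pieces $u,v,v'$, where $v$ begins with the first mark at $b$ and ends on first arrival at $o$. Fix the counts $g^u$ and $g^v$ of $u$ and $v$. There are at most $3^m$ choices, and each determines $b$. Let $h$ be the restriction of $g$ to $(b,\infty)$.

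By \eqref{initial}, the sum over $u$ is at most $C^m\mu(b)$. By Fact 2, the sum over $v'$ is
$$Z_o(g-g^u-g^v)\le C^mZ_o(h)\le C^mZ_b(h).$$
The last inequality is trivial if $h=0$. Otherwise a schedule from $o$ with counts $h$ must reach $b$ before its first mark, and the first-passage paths have total weight at most $1$. It remains to prove that
\begin{equation}
\label{reverse}
\mu(b)\sum_vW(v)\,Z_b(h)\le\mu(o)Z_o(g),
\end{equation}
where $W(v)$ is computed with the loads that $v$ has in the original schedule. All these loads are at least $g_o$.

Read $v$ backwards. It runs from $o$ to $b$, so it visits every $y\in[o,b]$. Add $g_y-g_y^v$ marks at the first visit to each such $y$, including the starting site $o$. Then append any schedule from $b$ with counts $h$. The result is a schedule from $o$ with counts $g$. It determines both $v$ and the appended schedule, since the reversed piece ends with the last mark in $[o,b]$.

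Each reversed step has load at most $m-g_o\le g_o$, so no load has increased. Finally, a tridiagonal chain is reversible. Hence $\mu(b)$ times the product of the entries of $Q$ along $v$ equals $\mu(o)$ times their product along its reversal. This proves \eqref{reverse}, and with it \eqref{half}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{tri}(b).}
Take $o=0$. Fix $1<\beta<1/(2\alpha)$, and put
$$D=\lfloor n^\beta\rfloor,\qquad D'=\lfloor D/\log n\rfloor,\qquad\lambda=1-\alpha\beta>\tfrac12.$$
By Chernoff's bound and the Borel--Cantelli lemma, almost surely each of the four half-lines $\{\pm x>D\}$, $\{\pm x>D'\}$ contains $n^{\lambda+o(1)}$ observations. We show that $\Pi_n(|T_1|\le D')\to0$. The first assertion then follows from \eqref{local}, since $\beta$ may be taken arbitrarily close to $1/(2\alpha)$.

A schedule with $|x_0|\le D'$ must visit both $-D$ and $D$. We treat those which visit $-D$ first, the other case being the mirror image. Cut the schedule on first arrival at $D$. Let $-H\le-D$ be the leftmost site of the first piece, and let $s$ be its number of steps. Then
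$$s\ge2H+D-D',$$
and each of these steps has load at least $k((D,\infty))=n^{\lambda+o(1)}$. Fix $H$ and $s$. Let $h$ be the restriction of $k$ to the complement of $[-H,D]$, and put
$$\pi=\mu(-H)\prod_{y=-H}^{D-1}Q_{y,y+1}.$$

The path of the first piece makes the steps $y\to y+1$, for $-H\le y<D$, at an increasing sequence of times. There are at most $2^s$ such sequences. By stationarity and the Markov property, the chain makes these steps at prescribed times with probability at most $\pi$. The marks can be placed among the steps in at most $2^{s+n}$ ways. By Fact 2, the sum over the second piece is at most $C^nZ_D(h)$. So the schedules with the given $H$ and $s$ have total $\overline W$ at most
$$C^{s+n}\,n^{-\lambda s+o(s)}\,\pi Z_D(h)=n^{-\lambda s+o(s)}\,\pi Z_D(h).$$
Here and below, $o(s)/s\to0$ as $n\to\infty$, uniformly in $H$ and $s$.

For a lower bound on $Z(k)$, start at $-H$ and walk straight to $D$, placing all marks of $[-H,D]$ on the way. Continue with any schedule with counts $h$. The first $H+D'$ steps have load at most $n$, and the next $D-D'$ have load at most $n^{\lambda+o(1)}$. Hence
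$$Z(k)\ge n^{-H-\lambda D-o(s)}\,\pi Z_D(h).$$
Since $H\le(s-D+D')/2$ and $s\ge2D$,
$$\lambda s-H-\lambda D\ge(\lambda-\tfrac12)(s-D)-\tfrac12D'\ge\tfrac12(\lambda-\tfrac12)s-o(s).$$
The posterior probability of the given $H$ and $s$ is therefore at most $n^{-(\lambda-1/2)s/4}$. Its sum over $H\le s$ and $s\ge2D$ tends to $0$, as required.

Now let $G$ be regular. Fix $1/(2\alpha)<\beta<1/\alpha$, and put $\rho=n^\beta$. All moments of $\eta$ of order below $\alpha$ are finite. So by Fact 1 the hypotheses of Proposition \ref{fast} hold with $p=2/\alpha$, $L=4\rho$ and some $\gamma>0$. Each step made before reaching $B(\rho)$ has load at least $n/2$. Hence $|T_1|\le\rho+4\rho\log n$ with posterior probability tending to $1$. The second assertion follows from \eqref{local} on letting $\beta\downarrow1/(2\alpha)$. \qed

\medskip
It remains to prove the geometric lemma. For Euclidean space, part (i) is the classical bound on the length of a tour through $m$ points; see Few \cite{Few}.

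\begin{lemma}
\label{geom}
Let the network have dimension $d$.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there is $C$ such that, for $\ell,m\ge1$, any $m$ sites of $B(\ell)$ lie on a closed walk from $o$ of length at most $C\ell^{1+\epsilon}m^{1-1/d}$. With $1/d$ replaced by $0$, this holds on every network.
\item[(ii)] Let $a>t>0$ and $q>0$ satisfy $q/d<a-t$. Then, for infinitely many integers $n$, the ball $B(n^a)$ contains at least $2n^q$ sites at mutual distance at least $n^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Round trips from $o$ give the bound $2\ell m$ on every network. So let $d<\infty$. Let $A_0$ be the given set, and let $A_j$ be a maximal subset of $A_{j-1}$ with mutual distances at least $2^j$. If $j_*$ is the least integer with $2^{j_*}>2\ell$, then $A_{j_*}$ is a single site. Join it to $o$ by a geodesic. For $j<j_*$, join each site of $A_j$ by a geodesic to a nearest site of $A_{j+1}$. This gives a connected graph with at most $\ell+\sum_{j<j_*}2^{j+1}|A_j|$ edges, and some closed walk crosses each of its edges exactly twice.

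For $j<j_*$, the balls of radius $2^j/3$ around the sites of $A_j$ are disjoint and lie in $B(2\ell)$. Thus $|A_j|\le C\ell^{\epsilon/2}(\ell/2^j)^d$, and
$$|A_j|\le m^{1-1/d}|A_j|^{1/d}\le C\ell^{1+\epsilon/2}2^{-j}m^{1-1/d}.$$
Summing over the $O(\log 2\ell)$ values of $j$ gives the claim.

(ii) A maximal subset of $B(n^a)$ with mutual distances at least $n^t$ has at least $|B(n^a)|/\sup_x|B(x,n^t)|$ elements. For $d<\infty$ this ratio is $n^{d(a-t)+o(1)}$, which suffices.

For $d=\infty$, write $V(r)=|B(x,r)|$, which does not depend on $x$. If the claim failed, we would have $V(n^a)\le2n^qV(n^t)$ for all large $n$. Fix $t/a<\tau<1$ and take $n=\lceil r^{1/a}\rceil$. This gives $V(r)\le r^{2q/a}V(r^\tau)$ for all large $r$. By iteration, $V(r)\le Cr^{2q/(a(1-\tau))}$, which contradicts $d=\infty$.
\end{proof}

\end{document}
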